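# Competing with the Best Fixed Wholesale Price against a Learning Retailer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier repeatedly quotes wholesale prices to a newsvendor retailer who is still learning his demand, and she observes only his orders. Zhao, Zhu and Haskell (2022) introduced this problem and bounded the supplier's regret against a clairvoyant who reprices every period. We study her regret against the best single price in hindsight.

If the retailer's beliefs move by a total of $V\in[1,T]$ in Kolmogorov distance over $T$ periods, the minimax regret is $\tilde\Theta((VT)^{1/3})$. One policy attains this rate for discrete and continuous demand without knowing $V$, and it needs only a Wasserstein budget. Every deterministic policy has regret $\Omega(\sqrt{VT})$. Against a retailer who applies sample average approximation to an arbitrary demand sequence, the minimax regret is $\tilde\Theta(T^{1/3})$ in general and $O(\log^2T)$ on a fixed finite support.

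For managers, this means that matching the best fixed contract is much cheaper than tracking the retailer, but in general requires randomized prices.

## 1. Introduction

A supplier (she) who adopts data-driven pricing gives up the conventional arrangement of one wholesale price for the whole season. She will want to know how much she can lose relative to the best such arrangement. The answer is unclear when the retailer (he) is also learning, because his response to a given price keeps changing.

Zhao et al. (2022) model such a retailer as a newsvendor whose perceived demand distribution drifts within a variation budget. They define a *dynamic* regret, against the best price of each period, and a *stationary* regret, against the best fixed price. They analyze the first and bound the second only through it. A direct analysis of stationary regret meets two obstacles.

1. **Discontinuous Profits:** A tiny change of belief can cancel an entire order. The profit functions may vary by $\Omega(T)$ in supremum norm while the beliefs vary by $O(1)$ (Zhao et al. 2022, Example 1).
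2. **Too Many Prices:** Regret $T^{1/3}$ requires a price resolution of $T^{-2/3}$. The supplier cannot afford a constant loss on each price of so fine a grid.

Our question is therefore: *What does the retailer's learning cost the supplier, relative to the best fixed wholesale price?*

### 1.1 Our Contributions

1. We give a policy with stationary regret $\tilde O((VT)^{1/3})$ (Theorem 1). It uses neither $V$ nor the support of demand, beyond an upper bound. The retailer may react to past prices.
2. We prove a matching lower bound for every $V\in[1,T]$, already with two-point beliefs (Theorem 2). Deterministic policies cannot beat $\sqrt{VT}$ (Theorem 3).
3. For sample average approximation (SAA), we show that $T^{1/3}$ is unavoidable even if the supplier knows the retailer's rule (Theorem 4). On a fixed finite support the regret is polylogarithmic (Theorem 5).

| Retailer | Bound from Zhao et al. (2022) | This paper |
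|---|---|---|
| Budget $V$, $M$ support points | $\tilde O((MV)^{1/3}T^{2/3})$, $V$ known | $\tilde O((VT)^{1/3})$, tight for $M=2$ |
| Budget $V$, any support | $\tilde O(V^{1/4}T^{3/4})$, $V$ known | $\tilde\Theta((VT)^{1/3})$ |
| SAA, any support | $\tilde O(T^{3/4})$ | $\tilde\Theta(T^{1/3})$ |
| SAA, fixed finite support | $\tilde O(T^{2/3})$ | $O(\log^2T)$ |

### 1.2 Related Works

**Learning in Supply Chains:** Zhao et al. (2022) is the closest work. Cesa-Bianchi et al. (2022) obtain regret $\tilde O(T^{2/3})$ relative to the Stackelberg value against a follow-the-leader retailer. They assume i.i.d. demand with a density bounded below.

**Posted Pricing:** A retailer whose beliefs are supported on $\{0,1\}$ is a unit-demand buyer. For arbitrary valuations, Kleinberg and Leighton (2003) show that the stationary regret is $\tilde\Theta(T^{2/3})$, which is our rate at $V=T$. Theorem 2 compresses their equal-revenue construction into a narrow band. For drifting valuations the dynamic regret is $\tilde\Theta(\sqrt{VT})$ (Paes Leme et al. 2021, Feng and Rezaeimoghadam 2026), so our rate cannot be reached through dynamic regret. To our knowledge it is new even for a unit-demand buyer.

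**Path-Length Bounds for Bandits:** Wei and Luo (2018) and Bubeck et al. (2019) bound the stationary regret of finite-armed bandits by the variation of the payoffs. On a randomly shifted grid of $K$ prices, the expected $\ell_1$ variation is $O(KV)$. The bound of Wei and Luo then gives $\tilde O(K\sqrt V+T/K)$, which is at best $\tilde O(V^{1/4}T^{1/2})$.

**Techniques We Borrow:** Solving a one-period minimax problem, and analyzing it through its Bayesian dual, is exploration by optimization (Lattimore and Szepesvári 2020, Lattimore and György 2021). Foster et al. (2022) extend it to adaptive adversaries. Our fine weights use the update of Cesa-Bianchi et al. (2007). Our coarse weights play the part of the log-barrier in Bubeck et al. (2018) and Lee et al. (2020). Bubeck et al. (2019) project a predictor onto the latest observation in linear bandits. The main new step is Proposition 1, an inequality for random monotone curves.

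### 1.3 Organization

Section 2 gives the model. Section 3 presents the policy and the lower bounds, and Section 4 treats specific retailers. Section 5 concludes. The remaining proofs are in the Electronic Companion.

## 2. Problem Formulation

The supplier's unit cost is $c\ge0$, the retail price is $s>c$, and demand lies in $[0,\bar\xi]$. She knows these constants and the horizon $T\ge2$. In period $t$ she quotes $w_t\in[0,s]$, observes the order, and earns $w_t-c$ per unit. We write $\sigma=s/(s-c)$ and $L=\lceil\log_2T\rceil+1$. Unmarked logarithms are natural.

### 2.1 Retailer Model

The retailer holds a perceived distribution $\hat F_t$ on $[0,\bar\xi]$ and orders $q(w_t;\hat F_t)$, where
$$q(w;F)=\min\{y\ge0:F(y)\ge1-w/s\}.$$

**Assumption 1.** $\hat F_t$ may depend on all past prices, orders and demands, and on the retailer's own randomness. It is fixed before $w_t$ is drawn.

Zhao et al. (2022) also allow dependence on $w_t$. Theorem 3 shows that our rate is then unattainable. The class $\mathcal M(V,T)$ consists of the retailers who satisfy Assumption 1 and have $\sum_{t<T}d_K(\hat F_t,\hat F_{t+1})\le V$ on every path, where $d_K(F,G)=\sup_y|F(y)-G(y)|$.

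Prices below $c$ never help the benchmark. We therefore use the normalized price $x=(w-c)/(s-c)\in[0,1]$ and the *order curve*
$$q_t(x)=q\big(c+(s-c)x;\hat F_t\big)/\bar\xi .$$
This curve is nonincreasing with values in $[0,1]$. We measure profit in units of $(s-c)\bar\xi$, so price $x$ earns $xq_t(x)$. Our lower bounds remain valid if the supplier may price below cost.

### 2.2 Supplier's Regret

The stationary regret of a policy $\pi$ against a retailer $\mu$ is
$$\mathrm{Reg}(\pi,\mu)=\mathbb E\Big[\sup_{u\in[0,1]}\sum_{t=1}^T\big(uq_t(u)-x_tq_t(x_t)\big)\Big].$$
We set $\mathrm{Reg}_{stat}(\pi,T)=\sup_{\mu\in\mathcal M(V,T)}\mathrm{Reg}(\pi,\mu)$.

Our upper bound uses the Wasserstein-type variation
$$V_W=\sum_{t<T}\int_0^1|q_{t+1}(x)-q_t(x)|\,dx .$$
The area between two quantile functions equals the area between their distribution functions. Hence $V_W\le\sigma V$ on $\mathcal M(V,T)$.

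## 3. Learning Retailer

### 3.1 Measuring Surprise

Let $\mathcal X=\{1/T,2/T,\dots,1\}$. Let $\mathcal Q$ be the finite set of nonincreasing maps $\mathcal X\to\mathcal X\cup\{0\}$, and write $\|q\|=T^{-1}\sum_{x\in\mathcal X}|q(x)|$.

In the design and analysis of our policy, we replace each $q_t$ by the element of $\mathcal Q$ obtained by rounding it down, and we restrict the benchmark to $\mathcal X$. By monotonicity, this understates the regret by at most $2$. The function $|q_{t+1}-q_t|$ has total variation at most $2$, so its average over $\mathcal X$ exceeds its integral by at most $2/T$. The rounded curves therefore satisfy
$$\sum_{t<T}\|q_{t+1}-q_t\|\le V_W+3. \tag{1}$$

The supplier keeps a predicted curve $m\in\mathcal Q$. After seeing order $y$ at price $x$, she makes the smallest correction consistent with monotonicity:
$$m^{x,y}(x')=\begin{cases}\max\{m(x'),y\},&x'<x,\\ y,&x'=x,\\ \min\{m(x'),y\},&x'>x.\end{cases}$$
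We call the area $A_m(x,y)=\|m^{x,y}-m\|$ the *surprise*, and write $A_t$ for its value in period $t$. Total surprise is limited by the retailer's variation.

**Lemma 1.** On every path, $\sum_tA_t\le V_W+4$.

Surprise also controls the squared prediction error, up to a factor that is small at most prices.

**Lemma 2.** For each $m\in\mathcal Q$ there is $S:\mathcal X\to(0,\infty)$ such that $T^{-1}\sum_xS(x)\le4L$ and $(y-m(x))^2\le2S(x)A_m(x,y)$ for all $x,y$.

### 3.2 Algorithm and Regret Bound

Our policy $\pi_{\mathrm{PACE}}$ (**P**ricing with **A**rea **C**redits for **E**xploration) treats surprise as a reward. It runs in epochs, each with a guess $v\ge L$ of the total surprise and with parameters
$$\gamma=(vT)^{1/3},\qquad \beta=L\gamma/v,\qquad n=\min\{T,\lceil\gamma^2\rceil\},\qquad\lambda=12L,\qquad b=256\lambda .$$
We split $\mathcal X$ from the left into *cells* of $n$ consecutive prices, the last possibly shorter. Let $I(u)$ be the cell containing $u$.

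The state consists of $m$, a weight $\alpha_u>0$ for each price, and a weight $z_I>0$ for each cell. A *decision* consists of:

- a distribution $p$ on $\mathcal X$;
- functions $g_u(x,y)\in[-\frac12,\frac12]$ and $f_I(x,y)\in[0,\frac12]$ of the observation $(x,y)$;
- numbers $a_I\in[0,1]$, with $a_I=0$ whenever $z_I>64T^2$.

With $g$ and $f$ evaluated at $(x,y)$, the *credit* against a benchmark price $u$ is
$$\Gamma(u;x,y)=\beta A_m(x,y)+\gamma\Big(g_u-2g_u^2-\sum_{u'}\alpha_{u'}g_{u'}\Big)+b\sum_I\Big(\frac{a_I}2-2f_I\Big)+z_{I(u)}\big(f_{I(u)}-\lambda a_{I(u)}\big). \tag{2}$$
The one-period regret net of credit is
$$\Lambda(u,q)=\sum_xp(x)\big[uq(u)-xq(x)-\Gamma(u;x,q(x))\big].$$
In the variables $(p,pg,pf,a)$ the decisions form a compact convex set, on which $\Lambda(u,q)$ is convex and continuous. Indeed, its only nonlinear terms are $2\gamma(pg_u)^2/p$, read as $0$ when $p=0$.

**Algorithm 1 (PACE).** Start from any $m\in\mathcal Q$. For $v=L,2L,4L,\dots$, run the following epoch, stopping after period $T$.

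1. Set $\alpha_u=1/T$ and $z_I=1$ for all $u$ and $I$.
2. Choose a decision that minimizes $\max_{u\in\mathcal X,\,q\in\mathcal Q}\Lambda(u,q)$.
3. Quote $x\sim p$ and observe the rounded order $y$.
4. Update $\alpha_u\leftarrow\alpha_u(1+g_u)$, $z_I\leftarrow z_I(1+a_I-f_I)$ and $m\leftarrow m^{x,y}$.
5. End the epoch if its total surprise exceeds $v$. Otherwise return to Step 2.

Step 2 is a convex program in $O(T^3)$ variables, and the worst $q$ for each $u$ can be found by dynamic programming. We have not optimized the running time or the constants.

**Theorem 1.** Let the $q_t:[0,1]\to[0,1]$ be any nonincreasing curves, each fixed before $x_t$ is drawn. For an absolute constant $C$,
$$\mathrm{Reg}(\pi_{\mathrm{PACE}},\mu)\le C\log T\cdot\big(T(\mathbb EV_W+\log T)\big)^{1/3}.$$
In particular, $\mathrm{Reg}_{stat}(\pi_{\mathrm{PACE}},T)=\tilde O((\sigma VT)^{1/3})$ simultaneously for all $V\ge1$.

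### 3.3 Proof Outline of Theorem 1

The first step shows that credits cover almost all of the regret in each period.

**Proposition 1.** In every state, the minimum in Step 2 is $O(L\gamma/T)$.

By duality, we may suppose that the benchmark price $U$ and the curve $q$ have a known joint law. If every price has large regret net of credit, then no price is very surprising or very informative about $U$. But if $U$ has an advantage $\omega$, monotonicity makes that advantage visible on an interval of length $\omega$ below $U$. Only noise could hide it, and by Lemma 2 noise is surprising. Rare large orders need a separate argument, which is where the cell weights enter.

The second step shows that the credits have a small sum.

**Lemma 3.** Given the history at the start of an epoch,
$$\mathbb E\Big[\max_{u\in\mathcal X}\sum_{t\text{ in the epoch}}\big(uq_t(u)-x_tq_t(x_t)\big)\Big]=O(L\gamma).$$

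By Lemma 1, an epoch with guess $v>L$ begins only if $v\le2(V_W+4)$. The values of $\gamma$ grow geometrically, so their sum over the epochs that begin is $O((T(V_W+L))^{1/3})$. The overall regret is at most the sum of the epoch regrets plus $2$. Lemma 3 and Jensen's inequality now give Theorem 1.

### 3.4 Lower Bounds

Both results below use only beliefs supported on $\{0,\bar\xi\}$.

**Theorem 2.** If $T\ge100$ and $1\le V\le T$, every policy has $\mathrm{Reg}_{stat}(\pi,T)\ge(VT)^{1/3}/200$. The retailer's beliefs may be fixed in advance.

**Theorem 3.** If $1\le V\le T$, every deterministic policy has $\mathrm{Reg}_{stat}(\pi,T)\ge\sqrt{VT}/16$. The same bound holds for randomized policies if $\hat F_t$ is allowed to depend on $w_t$.

## 4. Examples of Retailer's Strategies

In this section and its proofs, implied constants may depend on $\sigma$, and we scale demand so that $\bar\xi=1$.

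### 4.1 Sample Average Approximation (SAA)

Under SAA, $\hat F_t$ is the empirical distribution of the demands $\xi_1,\dots,\xi_{t-1}$, and $\hat F_1$ is fixed arbitrarily. Zhao et al. (2022) observe that $d_K(\hat F_t,\hat F_{t+1})\le1/t$ for every demand sequence, so $V\le1+\log T$.

The beliefs in Theorem 2 jump far more abruptly than an empirical distribution can. Nevertheless, the exponent $1/3$ persists.

**Theorem 4.** Against an SAA retailer, $\pi_{\mathrm{PACE}}$ has regret $O(T^{1/3}\log^{4/3}T)$ for every demand sequence. Conversely, for every policy there is a deterministic demand sequence on which its regret is $\Omega(T^{1/3})$.

In the hard instance, many prices are equally profitable, and a run of zero demands steadily lowers the highest price that the retailer accepts. The decline may stop at any time. The supplier can find out only by risking a lost order. This construction needs many distinct demand values, as the next result confirms.

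**Theorem 5.** Suppose that demand takes values in a known set of $M\ge2$ points that are at least $\Delta$ apart. Then a deterministic policy has regret $O(M\Delta^{-1}\log^2T)$ against an SAA retailer, for every demand sequence.

### 4.2 Distributionally Robust Optimization (DRO)

Suppose that the retailer maximizes his worst-case profit over the distributions within Kullback–Leibler divergence $O(1/t)$ of the empirical one. His worst-case distribution depends on $w_t$. With a fixed tie-breaking rule, however, his order curve is determined in advance, and we measure regret with that curve. For this retailer, Zhao et al. (2022) give a dynamic bound of $\tilde O(T^{11/12})$.

**Corollary 1.** Against this retailer, $\pi_{\mathrm{PACE}}$ has stationary regret $\tilde O(\sqrt T)$.

## 5. Conclusion

Relative to the best fixed wholesale price, a retailer with variation budget $V\ge1$ costs the supplier $(VT)^{1/3}$ up to logarithmic factors. The rate is the same for two-point and for arbitrary demand, and for Kolmogorov and Wasserstein budgets. We leave open the exact logarithmic factors, the range $V<1$, the best dependence on $M$ and $\Delta$ in Theorem 5, and the existence of a simple closed-form optimal policy.

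# Electronic Companion

## EC.1 Additional Material for Section 3

### EC.1.1 Proof of Lemma 1

Let $m_t$ be the prediction at the start of period $t$. The curve $q_t$ is nonincreasing and passes through the observed point. Hence $m_{t+1}(x)$ lies between $m_t(x)$ and $q_t(x)$ for every $x$, and
$$A_t=\|m_t-q_t\|-\|m_{t+1}-q_t\|.$$
Summing and using the triangle inequality gives $\sum_tA_t\le1+\sum_{t<T}\|q_{t+1}-q_t\|$. Now apply (1). ∎

### EC.1.2 Proof of Lemma 2

Index prices by $k=Tx$. Extend $m$ by $1$ for $k\le0$ and by $0$ for $k>T$. We use the Hardy–Littlewood-type maximal slope
$$S(k)=\max_{i\ne0}\frac{T\,|m(k+i)-m(k)|}{|i|}>0 .$$
The maximum is attained at some $|i|\le T$. Grouping $|i|$ into the ranges $(2^{j-1},2^j]$ gives
$$S(k)\le\sum_{j=0}^{L-1}2^{1-j}T\big(m(k-2^j)-m(k+2^j)\big).$$
The differences $m(k-2^j)-m(k+2^j)$ sum over $k$ to at most $2^{j+1}$. Hence $\sum_kS(k)\le4LT$.

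If $d=y-m(k)>0$, then
$$A_m(x,y)=\frac1T\sum_{i\ge0}\big(y-m(k-i)\big)^+\ge\frac1T\sum_{i\ge0}\Big(d-\frac{iS(k)}T\Big)^+\ge\frac{d^2}{2S(k)} .$$
The case $d<0$ is symmetric. ∎

### EC.1.3 Proof of Proposition 1

Let $\varepsilon$ be the minimum in Step 2. We may assume $\varepsilon\ge4/T$. By the minimax theorem, there is a random pair $(U,q)\in\mathcal X\times\mathcal Q$ such that $\mathbb E\Lambda(U,q)\ge\varepsilon$ for every decision. We write $\mathbb E_u$ and $\mathbb E_I$ for expectation given $U=u$ and given $U\in I$, for events of positive probability. Define
$$D(x)=\mathbb E[Uq(U)-xq(x)].$$
Taking $p$ to be the point mass at $x$ shows that, for all admissible $g,f,a$,
$$\mathbb E\,\Gamma(U;x,q(x))\le D(x)-\varepsilon. \tag{3}$$

**Step 1: three consequences of (3).** Fix $x$. In each choice below, the components that we do not mention are zero.

*(a) Surprise.* Taking $g=f=a=0$ gives $\varepsilon\le D(x)\le1$ and $\beta\,\mathbb EA_m(x,q(x))\le D(x)$. Put
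$$\kappa=128\lambda,\qquad h(x)=\kappa S(x)/\beta,\qquad H(x)=m(x)+h(x),\qquad\tau(x)=(q(x)-H(x))^+ .$$
Lemma 2 and the inequality $(|r|-h)^+\le r^2/(4h)$ give
$$\mathbb E(q(x)-m(x))^2\le\frac{2h(x)D(x)}\kappa,\qquad\mathbb E\big(|q(x)-m(x)|-h(x)\big)^+\le\frac{D(x)}{2\kappa}. \tag{4}$$

*(b) Fine weights.* Let $P$ be the law of $q(x)$, and let $P_u$ be its law given $U=u$. With $0/0=0$, put
$$\phi_u=\frac{P_u-P}{P_u+P},\qquad\chi_u(x)=\sum_y\frac{(P_u(y)-P(y))^2}{P_u(y)+P(y)} .$$
Take $g_u=(\phi_u-\sum_yP(y)\phi_u(y))/8$. Each $g_u$ has mean zero under $P$, so the term of (2) involving $\alpha$ has mean zero. Moreover $\mathbb E_ug_u=\chi_u/8$, and
$$\mathbb E_ug_u^2\le\frac1{32}\sum_y(P_u(y)+P(y))\phi_u(y)^2=\frac{\chi_u}{32}.$$
Thus (3) gives
$$\mathbb E\chi_U(x)\le16D(x)/\gamma. \tag{5}$$

*(c) Cell weights.* Call a cell $I$ *heavy* if $\nu_I=\mathbb P(U\in I)\ge T^{-2}$. Suppose that a heavy cell has $\nu_Iz_I\le64$. Then $a_I=1$ is admissible, and it yields expected credit at least $b/2-64\lambda>1$. This contradicts (3), so $\nu_Iz_I>64$.

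Now take $f_I(x,y)=(y-H(x))^+/2$. By (3) and (4), $32\,\mathbb E_I\tau(x)\le D(x)+b\,\mathbb E\tau(x)\le2D(x)$. Therefore
$$\mathbb E_I\tau(x)\le D(x)/16\qquad\text{for every heavy cell }I. \tag{6}$$

**Step 2: moderate deviations.** For a function $\psi$ of $q(x)$, the Cauchy–Schwarz inequality gives $(\mathbb E_u\psi-\mathbb E\psi)^2\le\chi_u(\mathbb E_u\psi^2+\mathbb E\psi^2)$. If $0\le\psi\le1$, then $\psi^2\le\psi$, and the AM–GM inequality yields
$$\mathbb E_u\psi\le3\,\mathbb E\psi+\chi_u(x). \tag{7}$$
If $|\psi|\le1$, applying (7) to $\psi^2$ gives
$$\mathbb E_u\psi-\mathbb E\psi\le\sqrt{\chi_u(\chi_u+4\mathbb E\psi^2)}\le\chi_u+2\mathbb E\psi^2 .$$

Let $\psi$ be $(q(x)-m(x))/h(x)$ clipped to $[-1,1]$, so that at $x$ we have $q-m=h\psi+\tau-(m-h-q)^+$. Define
$$\delta_u(x)=\mathbb E_uq(x)-\mathbb Eq(x),\qquad k_u(x)=\frac{h(x)\chi_u(x)}{D(x)},\qquad K_u=\frac1T\sum_xk_u(x).$$
By (4), we have $2h\,\mathbb E\psi^2+\mathbb E(m-h-q)^+\le4.5D/\kappa\le D/16$. Hence
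$$\delta_u(x)\le D(x)\big(\tfrac1{16}+k_u(x)\big)+\mathbb E_u\tau(x). \tag{8}$$
By (5), Lemma 2 and the identity $\beta\gamma=LT/\gamma$,
$$\mathbb EK_U\le\frac{64\kappa L}{\beta\gamma}=O(L\gamma/T). \tag{9}$$

**Step 3: large orders.** A large order at $x$ is also visible at lower prices. For $0\le j<L$ and $\ell\in[0,1]$, let $x_j(\ell)$ be the smallest price $x'$ with $D(x')\le2^{-j}$ and $H(x')\le\ell$. Read $\chi_u(x_j(\ell))$ as $0$ if there is no such price. Define
$$J_u=\sum_{j=0}^{L-1}2^j\int_0^1\chi_u(x_j(\ell))\,d\ell .$$
By (5),
$$\mathbb EJ_U\le16L/\gamma. \tag{10}$$

Fix $x$, and choose $j$ with $2^{-j-1}<D(x)\le2^{-j}$. We have $j<L$ because $D(x)\ge4/T$. Let $r>0$ and $\ell=H(x)+r$.

If $\ell>1$, the event $\tau(x)\ge2r$ is impossible. Otherwise $x'=x_j(\ell)$ exists and $x'\le x$. In that case $\tau(x)\ge2r$ implies
$$q(x')\ge q(x)\ge\ell+r\ge H(x')+r .$$
By (7) at $x'$, Markov's inequality and (4),
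$$\mathbb P_u(\tau(x)\ge2r)\le\mathbb P_u(\tau(x')\ge r)\le\frac{3D(x)}{\kappa r}+\chi_u\big(x_j(H(x)+r)\big).$$

Now $\mathbb E_u\tau(x)=2\int_0^{1/2}\mathbb P_u(\tau(x)\ge2r)\,dr$. We bound the integrand by $1$ for $r\le D(x)/64$ and by the last display otherwise. Since $\log(32/D(x))\le\log(8T)\le2L$ and $\kappa=1536L$,
$$\mathbb E_u\tau(x)\le\frac{D(x)}{32}+\frac{12L\,D(x)}\kappa+2^{1-j}J_u\le D(x)\big(\tfrac1{16}+4J_u\big). \tag{11}$$

**Step 4: the benchmark's advantage.** Define
$$\omega_u=\mathbb E_u[uq(u)]-\mathbb E[Uq(U)]+\varepsilon/2 .$$
Then $\mathbb E\omega_U=\varepsilon/2$. Also $\omega_u<u$, because $\mathbb E[Uq(U)]\ge D(x)\ge\varepsilon$.

For $x\le u$, monotonicity gives $uq(u)\le xq(x)+(u-x)$. Together with $D(x)\ge\varepsilon$, this implies
$$\omega_u-(u-x)\le x\delta_u(x)-D(x)/2. \tag{12}$$
Substituting (8) and (11), and using $x\le1$, we obtain
$$\omega_u-(u-x)\le D(x)\big(k_u(x)+4J_u-\tfrac38\big)\qquad(x\le u). \tag{13}$$

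Let $\rho=n/T$ be the cell width and let $x_I=\min I$. Let $\omega_I$, $k_I$ and $K_I$ be the means of $\omega_U$, $k_U$ and $K_U$ under $\mathbb E_I$. For a heavy cell, we average (12) and (8) over the cell and use (6) in place of (11). This gives
$$\omega_I-\rho-(x_I-x)\le D(x)\big(k_I(x)-\tfrac38\big)\qquad(x\le x_I). \tag{14}$$

Call a cell *cheap* if it is the first cell, or if at least half the prices of the preceding cell have $D(x)\le16\rho$. We distinguish three kinds of cell.

*Cheap cells.* We claim that each $u$ in a cheap cell satisfies
$$\omega_u\le32K_u+128\rho J_u. \tag{15}$$
We may assume $\omega_u>0$.

Suppose first that $J_u\le1/32$. Then (13) gives $k_u(x)\ge1/4$ on $[u-\omega_u,u]$. Since $\omega_u<u$, this interval contains at least $T\omega_u$ grid prices. Hence $\omega_u\le4K_u$.

Suppose next that $J_u>1/32$. In the first cell we have $\omega_u<\rho$. In any other cheap cell, we average (13) over the at least $n/2$ prices of the preceding cell that have $D(x)\le16\rho$. These satisfy $u-x\le2\rho$, and the average of $k_u$ over them is at most $2K_u/\rho$. Thus $\omega_u\le2\rho+32K_u+64\rho J_u$. In both cases (15) follows from $2\rho<64\rho J_u$.

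*Heavy cells that are not cheap.* We claim that $\omega_I\le11K_I$, and may assume $\omega_I>0$. At least $n/2$ prices of the preceding cell have $D(x)>16\rho$. At each of them the left side of (14) is at least $-2\rho$, so $k_I(x)\ge1/4$. Hence $\rho\le8K_I$.

If $\omega_I>\rho$, then (14) also gives $k_I(x)\ge3/8$ on $[x_I-(\omega_I-\rho),\,x_I]$. Since $\omega_I-\rho<x_I$, it follows that $\omega_I-\rho\le\frac83K_I$. The claim follows.

*Remaining cells.* These are not heavy, so their total probability is at most $1/T$. On them $\omega_u<1$.

Adding the three contributions gives
$$\varepsilon/2\le32\,\mathbb EK_U+128\rho\,\mathbb EJ_U+1/T .$$
By (9), (10) and $\rho\le2\gamma^2/T$, the right side is $O(L\gamma/T)$. ∎

### EC.1.4 Proof of Lemma 3

All sums over $t$ run over the epoch. Let $\mathbb E_t$ average over $x_t\sim p_t$, with the past and $q_t$ held fixed. This is a conditional expectation because $q_t$ is fixed before $x_t$ is drawn. Whether $t$ belongs to the epoch is also known before that draw.

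By Proposition 1, on every path and for every $u$,
$$\sum_t\big(uq_t(u)-\mathbb E_t[x_tq_t(x_t)]\big)\le O(L\gamma)+\sum_t\mathbb E_t\Gamma(u;x_t,q_t(x_t)).$$
It remains to bound $\mathbb E\max_u\sum_t\mathbb E_t(\cdot)$ for each of the four terms of (2). In terms that do not involve $u$, we may drop $\mathbb E_t$.

*First term.* Each surprise is at most $1$, so this term contributes at most $\beta(v+1)\le2L\gamma$.

*Second term.* For $|g|\le1/2$ we have $1/(1+g)\le1-g+2g^2$. Hence
$$N_u=\prod_t\frac{\exp\mathbb E_t[g_u-2g_u^2]}{1+g_u}$$
is a stopped supermartingale, and $\mathbb EN_u\le1$. Let $\alpha'$ be the final weights. Then
$$\sum_t\log(1+g_u)=\log(T\alpha'_u)\le\log T+\sum_{u'}\alpha'_{u'}-1=\log T+\sum_t\sum_{u'}\alpha_{u'}g_{u'} .$$
By Jensen's inequality, $\mathbb E\max_u\log N_u\le\log\sum_u\mathbb EN_u\le\log T$. So this term contributes at most $2\gamma\log T$.

*Third term.* The constraint on $a_I$ keeps $z_I\le128T^2$. Also,
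$$1+a-f\ge(1+a)(1-f)\ge e^{a/2-2f}.$$
Each cell therefore has $\sum_t(a_I/2-2f_I)\le\log(128T^2)$. There are at most $T/\gamma^2+1=\gamma/v+1$ cells. The contribution is $O(L^2(\gamma/v+1))$, which is $O(L\gamma)$ because $v\ge L$ and $\gamma\ge T^{1/3}$.

*Fourth term.* Put $Z_I=1+\sum_tz_Ia_I$. The update rule and the positivity of $z_I$ give $\max_tz_I\le Z_I$ and $\sum_tz_If_I\le Z_I$.

Fix a cell and a power of two $B\in[1,256T^2]$, and let $Y_t=z_If_I\mathbf 1\{z_I\le B\}/B\in[0,1]$. Since $e^{-Y}\le1-Y/2$ on $[0,1]$, the process $\exp\sum_t(\mathbb E_tY_t/2-Y_t)$ is a supermartingale. So, except with probability $T^{-4}$,
$$\sum_t\mathbb E_tY_t\le2\sum_tY_t+8\log T .$$
Suppose this holds for all $O(TL)$ pairs $(I,B)$. For each cell take the least $B\ge\max_tz_I$, so that $B\le2Z_I$. Then
$$\sum_tz_I\mathbb E_tf_I\le(2+16\log T)Z_I\le\lambda Z_I ,$$
and the fourth term sums to at most $\lambda$. The exceptional event has probability $O(L/T^3)$, and on it the sum is at most $64T^3$. The contribution is thus $O(L)$. ∎

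### EC.1.5 Proof of Theorem 2

The belief with mass $(c+(s-c)\theta)/s$ at $\bar\xi$ and the rest at $0$ has order curve $\mathbf 1\{x<\theta\}$. Two such beliefs are within Kolmogorov distance $|\theta-\theta'|$. It therefore suffices to choose thresholds $\theta_1,\dots,\theta_T$ with total variation at most $V$. Put
$$\delta=\tfrac14\sqrt{V/T},\qquad K=4\lceil(\delta T)^{1/3}\rceil\le8(\delta T)^{1/3},\qquad\eta=\delta/K,\qquad\theta^k=\frac1{2(1-k\eta)}\quad(0\le k\le K).$$

Let $P_0$ give mass $\eta$ to each $\theta^k$ with $k<K$, and mass $1-\delta$ to $\theta^K$. For $K/2<j\le K$, obtain $P_j$ by moving the mass of $\theta^{j-1}$ to $\theta^j$. For now, draw the thresholds independently.

Prices outside $E_j=[\theta^{j-1},\theta^j)$ have the same sale probability under $P_0$ and $P_j$, and they earn at most $1/2$ in expectation. Under $P_j$, the supremum of the expected profit on $E_j$ is at least $1/2+\eta/2$. If $N_j$ counts the quotes in $E_j$, the regret under $P_j$ is thus at least $\frac\eta2(T-\mathbb E_jN_j)$.

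Choose $j$ with $\mathbb E_0N_j\le2T/K\le T/2$. A quote in $E_j$ is refused with probability $j\eta$ under $P_0$ and $(j-1)\eta$ under $P_j$. By the chain rule, the relative entropy between the two laws of the observed history is at most
$$\frac{2T}K\cdot\frac{\eta^2}{(j-1)\eta(1-\delta)}\le\frac{16\delta T}{3K^3}\le\frac1{12}.$$
Pinsker's inequality gives $\mathbb E_jN_j\le3T/4$. The regret is therefore at least
$$\eta T/8\ge(\delta T)^{2/3}/64\ge(VT)^{1/3}/162 .$$

It remains to enforce the budget. All thresholds lie within $\delta$ of $\theta^K$. If at most $8\delta T$ of them differ from $\theta^K$, the variation is at most $16\delta^2T=V$. The number that differ is binomial with mean at most $\delta T$. By the Chernoff bound, it exceeds $8\delta T$ with probability at most $2^{-8\delta T}\le4^{-\sqrt T}$.

On that event, replace the whole sequence by a constant one. This changes the expected regret by at most $2T\,4^{-\sqrt T}$, which leaves at least $(VT)^{1/3}/200$ for $T\ge100$. By averaging, some fixed sequence attains this bound. ∎

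### EC.1.6 Proof of Theorem 3

Let $\delta=\frac18\sqrt{V/T}$ and $N_0=\lceil4\delta T\rceil$. If $x_t\ge\frac12+\delta$, the retailer sets $\theta_t=\frac12$, and we call this a *refusal*. Otherwise he sets $\theta_t=\frac12+2\delta$. After $N_0$ refusals he keeps $\theta_t=\frac12$ to the end. The variation is at most $4\delta N_0\le V/4+1/2\le V$.

With $N$ refusals, the supplier earns at most $(T-N)(\frac12+\delta)$. If $N=N_0$, this is at most $T/2-\delta T$, whereas the benchmark is at least $T/2$. If $N<N_0$, then $N\le T/2$ and the benchmark is at least $(T-N)(\frac12+2\delta)$. In both cases the regret is at least $\delta T/2=\sqrt{VT}/16$.

Against a deterministic policy, these thresholds can be computed in advance. A retailer whose belief may depend on $w_t$ can use them against any policy. ∎

## EC.2 Additional Material for Section 4

For $y\in(0,1]$, let $N_k(y)$ be the number of demands among the first $k$ that are at least $y$. Under SAA,
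$$q_{k+1}(x)\ge y\iff x<\hat X_k(y):=\frac{sN_k(y)/k-c}{s-c}. \tag{16}$$
We call $\hat X_k(y)$ the *threshold* of $y$ in period $k+1$. It is at most $1$, and it moves by at most $\sigma/t$ between periods $t$ and $t+1$.

### EC.2.1 Proof of Theorem 4

The upper bound follows from Theorem 1. For the lower bound, let $T$ be large, and put $n=\lceil T/2\rceil$ and $\theta_k=n/(2\max\{k,n\})$.

**Instances.** For each integer $j\in[5n/4,3n/2]$, instance $j$ uses the profiles
$$G_i(y)=\begin{cases}\min\{1/2,\,1/(4y)\},&i\le n,\\0,&n<i\le j,\\\theta_j\mathbf 1\{y\le1/2\},&i>j.\end{cases}$$
Let $(\zeta_i)$ be the van der Corput sequence. It satisfies $|\#\{i\le k:\zeta_i\le r\}-kr|=O(\log(k+1))$ uniformly in $r\in[0,1]$ (Kuipers and Niederreiter 1974, Chapter 2). Let the demand $\xi_i$ be the largest $y\in(0,1]$ with $\zeta_i\le(c+(s-c)G_i(y))/s$, or $0$ if there is none.

We apply the discrepancy bound on each of the three phases. For a suitable constant $C_1$, this gives $|\hat X_k(y)-X_k(y)|\le\eta_k:=C_1(\log T)/k$, where
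$$X_k(y)=\frac1k\sum_{i\le k}G_i(y)=\begin{cases}\theta_{\min\{k,j\}},&y\le1/2,\\\theta_k/(2y),&y>1/2.\end{cases}$$
Put $\Pi_k=\theta_{\min\{k,j\}}/2\ge1/6$. By (16), no price earns more than $\Pi_k+\eta_k$ in period $k+1$.

**One fixed price is nearly optimal throughout.** Let $u=\theta_j-2\eta_n$, which lies in $[1/4,2/5]$ for large $T$.

Suppose $k\le j$ and $\eta_k\le1/20$. Then $u+2\eta_k\in[\theta_k/2,\theta_k]$, so $y=\theta_k/(2(u+2\eta_k))$ lies in $[1/2,1]$ and satisfies $X_k(y)=u+2\eta_k$. By (16), price $u$ earns at least $uy\ge\Pi_k-2\eta_k$.

If $k>j$, then $\hat X_k(1/2)>u$, so $u$ earns at least $\Pi_k-\eta_n$. Only $O(\log T)$ periods are covered by neither case. The regret in instance $j$ is therefore at least
$$\mathbb E\sum_{k=1}^{T-1}\big(\Pi_k+\eta_k-x_{k+1}q_{k+1}(x_{k+1})\big)-O(\log^2T), \tag{17}$$
and every summand is nonnegative.

**Testing is costly, and so is not testing.** Let $j^*=\lfloor3n/2\rfloor$ and $B=\lceil T^{2/3}\rceil$. Choose $\Omega(T^{1/3})$ disjoint blocks $(j,j+B]$ of indices $k$, with $5n/4\le j\le j^*-B$. Run the policy on instance $j^*$.

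If every block contains a zero order with probability at least $1/2$, then each block adds at least $1/12$ to (17). The regret is then $\Omega(T^{1/3})$.

Otherwise some block $(j,j+B]$ contains no zero order with probability more than $1/2$. We compare instances $j$ and $j^*$. Their first $j$ demands agree. Between indices $j+1$ and $j^*$, instance $j$ only replaces some zero demands by $1/2$. This leaves the threshold of every $y>1/2$ unchanged and weakly raises the others.

In instance $j^*$ every positive demand is at least $1/2$, and hence so is every positive order. So, within the block, a price that draws a positive order in instance $j^*$ draws the same order in instance $j$.

Use the same internal randomness in both runs. With probability more than $1/2$, their prices and orders agree up to the end of the block. On that event the profit at each index $k$ of the block is at most $\theta_k/2+\eta_k$, by the bound for instance $j^*$. The corresponding summand of (17) for instance $j$ is then at least
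$$\frac{\theta_j-\theta_k}2=\frac{n(k-j)}{4jk}\ge\frac{k-j}{9n}.$$
These terms sum to at least $B^2/(18n)=\Omega(T^{1/3})$. ∎

### EC.2.2 Proof of Theorem 5

The policy prices arbitrarily in $[0,1]$ for the first $L$ periods and then proceeds in blocks. In a block that starts at period $t$, every threshold moves by at most $\nu=\sigma/t$ per period. So does the optimal one-period profit, which is the largest product of a positive support point and its threshold, or $0$ if that is negative.

**Probing.** The policy quotes $2^{-1},\dots,2^{-L}$ and records the largest profit $P$. Suppose that a support point $y>0$ has threshold $X>L\nu+2^{-L}$ at time $t$. Then some probe lies in $[(X-L\nu)/2,\,X-L\nu)$, and it sells at least $y$. Since $2^{-L}\le\nu$, the optimal profit at time $t$ is at most $2P+(L+1)\nu$.

If $P<8L\nu/\Delta$, the block ends here, with regret $O(L\nu/\Delta)$ per period.

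Otherwise the block continues for $B=\lfloor\Delta P/(4\nu)\rfloor\ge2L$ more periods. We have $(L+B)\nu\le P/2$, so the optimal profit stays at most $3P$. Let $\Pi$ be the maximum, over positive support points $y$, of $y$ times the smallest threshold of $y$ during these $B$ periods. Let $y^*$ attain it. Then $P/2\le\Pi\le3P$.

**No fixed price earns more than $B\Pi$ in these periods.** This is clear for $u\le P/2$, and for any $u$ that never sells. For any other $u$, let $y$ be the largest order that it draws, and let $N$ be the number of periods in which it draws less. Its total profit is at most $Buy-Nu\Delta$.

Every period is within $N$ steps of one in which the threshold of $y$ exceeds $u$. That threshold is thus always at least $u-N\nu$, which gives $B\Pi\ge Buy-N\nu B$. The claim follows because $\nu B\le\Delta P/4\le u\Delta$.

**Earning nearly $B\Pi$.** Number the periods $r=1,\dots,B$, and let $R_r$ be the profit over the first $r$ of them. Put $R_0=e_0=0$ and
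$$e_r=3MP\sum_{i\le r}\frac1i,\qquad\vartheta_r=\frac{R_{r-1}+e_r}r .$$
The policy keeps a pointer to a positive support point $y$ and quotes $\min\{1,\vartheta_r/y\}$. If the order is below $y$, the period is a *failure*, and the pointer moves cyclically to the next positive support point. Price $1$ always fails, so a period without failure earns at least $\vartheta_r$.

Let $Z_r=r\Pi-R_r-e_r$. If $\vartheta_r\ge\Pi$, then $Z_r\le0$. If $\vartheta_r<\Pi$, then $\Pi-\vartheta_r\le(Z_{r-1}+\Pi)/r$, and hence
$$Z_r\le Z_{r-1}+\frac{Z_{r-1}+\Pi-3MP}r+\Pi\,\mathbf 1\{\text{failure}\}. \tag{18}$$

Consider a maximal run of periods with $\vartheta_r<\Pi$. It starts from $Z\le0$. During the run the pointer cannot fail at $y^*$, so there are at most $M-1$ failures. The fraction in (18) is nonpositive as long as $Z_{r-1}\le(M-1)\Pi$. By induction, $Z_r$ is at most $\Pi$ times the number of failures so far in the run. Therefore
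$$B\Pi-R_B\le e_B+M\Pi=O(MLP).$$

**Summing over blocks.** Probing costs at most $3LP$, and $P\le8\nu B/\Delta$. So every completed block has regret $O(ML\nu/\Delta)$ per period. A block that starts at $t$ has length at most $L+t/4\le2t$, so $\nu\le3\sigma/t'$ for each of its periods $t'$. Summing over $t'$ gives $O(ML^2/\Delta)$. The same argument, applied to the periods actually played, bounds the regret of an unfinished last block by $O(ML)$. ∎

### EC.2.3 Proof of Corollary 1

The order maximizes $\Phi_t(y)-wy$ over $y\in[0,1]$, where the worst-case revenue $\Phi_t$ does not depend on $w$. It is therefore nonincreasing in $w$.

By Pinsker's inequality, every distribution in the uncertainty set is within Kolmogorov distance $\kappa_t=O(t^{-1/2})$ of the empirical one, and we may take $\kappa_t>0$. Under each such distribution, the retailer's expected profit has slope at least $s\kappa_t$ below the SAA order at price $w+2s\kappa_t$. It has slope at most $-s\kappa_t$ above the SAA order at price $w-2s\kappa_t$. Here we read the SAA order as $0$ at prices above $s$ and as $1$ at negative prices.

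The robust order thus lies between these two SAA orders, so the robust and SAA curves differ by $O(\kappa_t)$ in $L^1$. It follows that $V_W=O(\log T+\sum_t\kappa_t)=O(\sqrt T)$, and Theorem 1 applies. ∎
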